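# Cross-Fitted Residuals-Based Sample Average Approximation: Dimension-Free Protection against Regression Error for Jointly Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual stochastic programs whose cost is jointly convex in the decision and the uncertain vector, such as two-stage linear programs with uncertain right-hand sides. Existing residuals-based methods guard against an inaccurate regression by optimizing against the worst member of an ambiguity set. We show that the random part of the regression error needs no ambiguity set. Our method fits the regression on two independent folds, optimizes around each fit using the errors of the *other*, and averages the two decisions. If the simulated errors dominate the true ones in convex order, the expected true cost is at most the expected in-sample value, in every dimension and at every sample size. A sampled version bounds the true cost with high probability and runs in polynomial time for two-stage linear programs.

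For linear regression with Gaussian errors of known covariance, the expected cost is at most the optimal value of the true problem with its error covariance multiplied by $1+4h$, where $h$ is the leverage of the query. In the same setting with $d$ uncertain quantities, the usual residuals-based approximation can be worse by any fixed factor once $h$ is a large multiple of $(\log d)/d$. At fixed $h$, its Wasserstein and sample robust variants need a radius of order $\sqrt d$. We give fully data-driven versions for unknown Gaussian covariance and, under symmetric designs, for arbitrary unknown error distributions. In the Gaussian model, we also determine exactly how much averaging and hedging the guarantee requires.

**Keywords:** Contextual stochastic optimization; Model uncertainty; Cross-fitting; Optimizer's curse; Convex order

## 1. Introduction

We study the contextual stochastic optimization problem

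$$v^\star(z):=\min_{x\in\mathcal X}\big\{F(x):=\mathbb E[c(x,\xi)\mid Z=z]\big\},\tag{1}$$

in which a decision $x\in\mathcal X\subset\mathbb R^{d_x}$ is made after the covariates $z\in\mathbb R^{d_z}$ are seen and before the uncertain vector $\xi\in\mathbb R^{d_\xi}$ is revealed. Residuals-based methods posit that $\xi=f^\star(Z)+\varepsilon$, with a zero-mean error independent of $Z$. The empirical residuals-based sample average approximation (ER-SAA) fits a regression and forms scenarios by adding its residuals to its prediction at $z$ (Ban et al., 2019; Deng and Sen, 2022; Kannan et al., 2025). Because the fit may be inaccurate, Kannan et al. (2024) place an ambiguity set around the scenarios (ER-DRO). Tsang et al. (2026) place one around the regression function itself (MUR-SAA).

A main purpose of such hedging is to obtain a *certificate*: a value computed from the data that bounds the true cost of the chosen decision and is not much larger than $v^\star(z)$. Two difficulties arise. The first is statistical. The usual argument for a certificate requires the ambiguity set to contain the truth. With $N$ observations, a linear model and unit error variances, this calls for a radius of order $\sqrt{d_\xi d_z/N}$, which is small only when $N$ exceeds the product $d_\xi d_z$. The finite-sample bounds of Tsang et al. (2026, Theorems 9 and 10) do not indicate whether less would do, since the radius enters them only as an extra error term. The second difficulty is computational. The worst regression function maximizes a convex function, and their algorithm for two-stage problems solves mixed-integer programs to find it.

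Several lines of work address the first difficulty. Gupta (2019) constructs ambiguity sets much smaller than confidence regions, with a guarantee that holds under a Bayesian posterior. Lam and Qian (2019) avoid confidence regions by validating along a path of solutions. This requires samples from the distribution of interest, which are generally unavailable at a fixed covariate value. Ito et al. (2018), Iyengar et al. (2023) and Gupta et al. (2024) estimate the optimism of an in-sample value, known as the optimizer's curse (Smith and Winkler, 2006). Sen and Liu (2016) and Birge (2023) combine solutions from subsamples to reduce their variability.

To our knowledge, none of these works gives a frequentist certificate for (1) with no dimension-dependent margin. We obtain one from an elementary identity. Let $y_1,y_2$ be predictions from independent folds, with errors $e_k=\xi-y_k$. A decision computed from $y_1$ can overfit $e_1$, but it cannot overfit $e_2$. The outcome can be written using only the independent pairs:

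$$\xi=\tfrac12(y_1+e_2)+\tfrac12(y_2+e_1).\tag{2}$$

If $c$ is jointly convex, the cost of an average of two decisions is therefore bounded by two terms that are both free of overfitting.

The name *cross-fitting* comes from semiparametric statistics (Chernozhukov et al., 2018), and the argument is related to decoupling (de la Peña and Giné, 1999). We also use Gaussian data fission (Ito et al., 2018; Leiner et al., 2025), the scenario bound of Calafiore and Campi (2005), and a comparison theorem of van Handel (2025).

### 1.1. Summary of main contributions

All results concern jointly convex costs.

- We introduce the cross-fitted model (CF-SAA). Given simulated errors that dominate the true ones in convex order, its value is a certificate in expectation. No radius, Lipschitz constant or dimension appears in the bound (Theorem 1).
- Given exact or dominating Gaussian simulations, $O(d_x/\alpha)$ simulated errors yield a certificate with probability $1-\alpha$ (Theorem 2). If all candidate models are misspecified, an ambiguity set is needed only for their bias (Corollary 1).
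- For linear regression with known Gaussian errors, the regression step needs a number of observations proportional to $d_z$, whatever $d_\xi$ and $d_x$ are. We extend the method to unknown covariance, and to arbitrary unknown error distributions under symmetric designs (Theorems 3 and 4).
- In the Gaussian model, ER-SAA can need order $d_zd_\xi/\log d_\xi$ observations. In high dimension, no fixed ambiguity set around the least-squares prediction reproduces our guarantee (Theorem 5 and Corollary 3). We also find the exact threshold at which averaging and hedging produce a certificate (Theorem 6).

### 1.2. Structure of the Paper

Section 2 defines CF-SAA, and Section 3 gives its general guarantees. Section 4 specializes them to linear regression. Section 5 contains the lower bounds, Section 6 treats computation, and Section 7 concludes. Proofs are in Appendix A.

### 1.3. Notation

Norms are Euclidean unless stated otherwise. We write $[n]=\{1,\dots,n\}$, and $k'=3-k$ for $k\in\{1,2\}$. The symbol $G$ denotes a standard Gaussian vector independent of everything else, and $\Phi$ is the standard normal distribution function.

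The convex order $A\le_{\rm cx}B$ means that $\mathbb E\varphi(A)\le\mathbb E\varphi(B)$ for every convex $\varphi$. It is preserved by linear maps and independent sums, and it orders centered Gaussian vectors by their covariances. Random vectors appearing in an expected cost are assumed integrable, so expected costs exist in $(-\infty,\infty]$. Minimizers are chosen measurably. The query $z$ is fixed throughout.

## 2. The CF-SAA Model

Section 2.1 recalls the existing objectives. Section 2.2 defines the cross-fitted model.

### 2.1. The ER-SAA and MUR-SAA Objectives

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and convex. The cost $c:\mathcal X\times\mathbb R^{d_\xi}\to\mathbb R$ is continuous and jointly convex.

The main example is the two-stage cost
$$c(x,\xi)=q_0^\top x+\min_{w\ge0}\{q^\top w: Ax+Ww+C\xi\ge b\},$$
with fixed matrices and finite recourse value. We do not project scenarios onto the support of $\xi$, because projection can destroy convexity. A cost that is given only on a closed convex support $\Xi$, and is $L$-Lipschitz in $\xi$ there, can instead be extended as $\inf_{\xi'\in\Xi}\{c(x,\xi')+2L\|\xi-\xi'\|\}$.

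Given a *residual sample* $\{(z^i,\xi^i)\}_{i=1}^n$, Tsang et al. (2026) evaluate a regression function $f$ together with its own residuals:

$$\widehat F(f;x)=\frac1n\sum_{i=1}^nc\big(x,f(z)+\xi^i-f(z^i)\big).\tag{3}$$

We identify $f$ with its values at $z,z^1,\dots,z^n$. Then $\widehat F$ is jointly convex, and $\widehat F(f^\star;\cdot)$ is the sample average built from the true errors.

Given $M$ candidates and a set $\mathcal A$ of distributions of an index $m$ and a perturbation $g$, define

$$H\big(x,(f_1,\dots,f_M)\big)=\sup_{\nu\in\mathcal A}\mathbb E_{(m,g)\sim\nu}\widehat F(f_m+g;x).\tag{4}$$

Fixed model weights with $\|g\|_\infty\le r_m$ give the sample robust MUR-SAA objective. Fixed weights with $\mathbb E\|g\|_\infty^p\le r^p$ give the $p$-Wasserstein objective. Taking $g=0$ gives model averaging if the weights are fixed, and the worst candidate if they are free. In each case, $H$ is jointly convex, and it is finite and continuous when $c$ is Lipschitz.

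### 2.2. The Cross-Fitted Model

To treat $c$ and (4) together, let $H(x,\theta)$ be any finite, continuous, jointly convex function of $x\in\mathcal X$ and a Euclidean vector $\theta$.

**Assumption 2.** The *fits* $y_1,y_2$ and *errors* $e_1,e_2$ are random vectors such that $e_{k'}$ is independent of $y_k$ for $k=1,2$. The *target* is $\theta=\frac12(y_1+e_1)+\frac12(y_2+e_2)$.

**Example 2.1 (Predictions).** Take $H=c$. Let $y_k$ be the prediction at $z$ of any regression method trained on fold $k$, where the folds and the future outcome $\xi$ are independent. With $e_k=\xi-y_k$, the target is $\theta=\xi$.

**Example 2.2 (Candidate models).** Take $H$ from (4), with $\mathcal A$ chosen independently of the training responses. Condition on all covariates and on an independent residual sample. Let $y_k$ list the $M$ candidates fitted on fold $k$, and put $e_k=\mathbb Ey_k-y_k$. The target $\theta=(\bar f_1,\dots,\bar f_M)$ lists the expected fits, averaged over the two folds.

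**Definition 2.1 (CF-SAA).** Let $R_1,R_2$ be simulated errors, independent of the fits and errors. For $k=1,2$, let $x_k$ solve

$$v_k=\min_{x\in\mathcal X}\ \mathbb E\big[H(x,y_k+R_{k'})\mid y_k\big].\tag{5}$$

The *sampled version* uses $S$ error scenarios $R_k^1,\dots,R_k^S$ for each fold. In it, $x_k$ is the minimum-norm solution of

$$v_k=\min_{x\in\mathcal X}\ \max_{j\in[S]}H(x,y_k+R^j_{k'}).\tag{6}$$

Both versions return $\bar x=(x_1+x_2)/2$ and $\bar v=(v_1+v_2)/2$.

## 3. Finite-Sample Guarantees

We first give certificates in expectation and in probability. We then apply them to misspecified models.

### 3.1. Guarantee in Expectation

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $e_k\le_{\rm cx}R_k$ for $k=1,2$. Then version (5) satisfies*

$$\mathbb EH(\bar x,\theta)\ \le\ \mathbb E\bar v\ \le\ \min_{x\in\mathcal X}\frac12\sum_{k=1}^2\mathbb EH(x,y_k+R_{k'}).$$

*Suppose instead that $x_k$ is computed from $y_k$ and from randomness independent of the fits and errors, and has expected optimality gap at most $\eta$ in (5). Then $\mathbb EH(\bar x,\theta)\le\mathbb E\bar v+\eta$.*

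Consider Example 2.1 with identically distributed fits, and let $R_k$ have the distribution of $e_k$. The theorem then reads

$$v^\star(z)\ \le\ \mathbb Ec(\bar x,\xi)\ \le\ \mathbb E\bar v\ \le\ \min_{x\in\mathcal X}\mathbb Ec(x,\xi+y_1-y_2).\tag{7}$$

Thus estimating the regression costs no more than adding independent zero-mean noise to the true problem. Only the sensitivity of one good decision to that noise matters. Other decisions may be arbitrarily sensitive, which distinguishes (7) from stability bounds that use a Lipschitz constant uniform in $x$.

### 3.2. Guarantee in Probability

**Theorem 2.** *Suppose that Assumptions 1–2 hold, use version (6), and put $\alpha=2(d_x+1)/(S+1)$.*

*(i) If $(e_{k'},R_{k'}^1,\dots,R_{k'}^S)$ is exchangeable and independent of $y_k$ for each $k$, then $\mathbb P\big(H(\bar x,\theta)>\bar v\big)\le\alpha$.*

*(ii) Suppose that the $R_k^j$, $j\in[S]$, are independent copies of a centered Gaussian vector $R_k$ with $2e_k\le_{\rm cx}R_k$, drawn independently of the fits and errors. Then $\mathbb P\big(H(\bar x,\theta)>\bar v\big)\le7\alpha$.*

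*(iii) Always, $\bar v\le\min_x\max_{k,j}H(x,y_k+R_{k'}^j)$. Suppose further that every $y_k+R^j_{k'}$ has distribution $N(\mu,\Gamma)$, and that $g\mapsto H(x,\mu+\Gamma^{1/2}g)$ is $L$-Lipschitz for some $x\in\mathcal X$. For that $x$,*
$$\mathbb E\bar v\le\mathbb EH(x,\mu+\Gamma^{1/2}G)+L\sqrt{2\log S}.$$

The number of scenarios does not depend on the dimension of $\theta$. When that dimension exceeds $S$, the target typically lies outside the convex hull of the scenarios in each problem (6). The certificate holds nonetheless.

### 3.3. Misspecified Candidate Models

Let $\delta_n=\mathbb E\sup_x[F(x)-\widehat F(f^\star;x)]$. This is the ordinary sampling error of a problem whose regression function is known.

**Corollary 1.** *In Example 2.2, suppose that some $\nu\in\mathcal A$ satisfies $\mathbb E_\nu[\bar f_m+g]=f^\star$. Then the certificates of Theorems 1 and 2 hold, under their respective hypotheses, with $\widehat F(f^\star;\bar x)$ in place of $H(\bar x,\theta)$. In particular, Theorem 1 gives $\mathbb EF(\bar x)\le\mathbb E\bar v+\delta_n$.*

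For either MUR-SAA ambiguity set with weights $w_m$ and a common radius $r$, it suffices that $\|\sum_mw_m\bar f_m-f^\star\|_\infty\le r$. The radius must therefore cover only the bias of the weighted average. For the worst-candidate objective, it suffices that $f^\star$ lie in the convex hull of the $\bar f_m$. No candidate has to be correct, and the weights need not be consistent.

Suitable simulated errors are available for least squares, ridge, nearest-neighbor and kernel regression with fixed tuning parameters.

**Proposition 1.** *In Example 2.2, suppose that the fits are linear in the training responses. Suppose also that the training errors are independent and, for some $\Sigma\succ0$, satisfy*
$$\mathbb Ee^{\langle a,\varepsilon\rangle}\le e^{a^\top\Sigma a/2}\qquad\text{for all }a.\tag{8}$$
*Obtain $R_k$ by refitting the candidates on fold $k$ with independent $N(0,\kappa^2\Sigma)$ responses, where $\kappa$ is a suitable universal constant. Then $e_k\le_{\rm cx}R_k$.*

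Doubling these responses gives the hypothesis of Theorem 2(ii).

## 4. Sample Complexity under Linear Regression

In this section, $f^\star(z)=\Theta z$ and the errors are i.i.d. We first treat Gaussian errors and then general ones.

Some statements use a *subgradient pass* over $S$ scenarios. For these, assume that $c(\cdot,\xi)$ is $L_x$-Lipschitz and $\mathcal X$ has diameter $D$. The pass takes one projected subgradient step per scenario, with step size $D/(L_x\sqrt S)$, and averages the iterates. For i.i.d. scenarios, its expected optimality gap is at most $L_xD/\sqrt S$ (Nemirovski et al., 2009).

### 4.1. Gaussian Errors

Let $\varepsilon\sim N(0,\Sigma)$, and let the fixed $N\times d_z$ design matrix $\mathbf Z$ have full column rank, with $N\ge d_z+2$. The least-squares prediction is
$$\widehat u\sim N(\Theta z,h\Sigma),\qquad h=z^\top(\mathbf Z^\top\mathbf Z)^{-1}z.$$
The leverage $h$ averages to $d_z/N$ over the design points.

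Here the data need not be physically split. Put $S=N-d_z-1$, and let $q_0,\dots,q_S$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf Z$. Define
$$g_j=\sum_{i=1}^Nq_{j,i}\xi^i,\qquad y_1=\widehat u+\sqrt h\,g_0,\qquad y_2=\widehat u-\sqrt h\,g_0.$$
We use Example 2.1 with these fits. Our benchmark is the true problem with rescaled errors,
$$V(t)=\min_{x\in\mathcal X}\mathbb Ec(x,\Theta z+t\varepsilon),\qquad V(1)=v^\star(z).$$

**Theorem 3.** *Suppose that Assumption 1 holds in this Gaussian model.*

*(i) If $\Sigma$ is known, version (5) with $R_k\sim N(0,(1+2h)\Sigma)$ satisfies*
$$\mathbb Ec(\bar x,\xi)\le\mathbb E\bar v\le V\big(\sqrt{1+4h}\big).\tag{9}$$
*For $h\le3/4$, the right side is at most $v^\star(z)+2h\,[V(2)-V(1)]$.*

*(ii) If $\Sigma$ is unknown, put $R_k^j=\sqrt{1+2h}\,g_j$. Obtain $x_k$ by a subgradient pass over the scenarios $y_k+R_{k'}^j$. Then*
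$$\mathbb Ec(\bar x,\xi)\le V\big(\sqrt{1+4h}\big)+\frac{L_xD}{\sqrt{N-d_z-1}}.$$

*(iii) With the same scenarios, version (6) satisfies*
$$\mathbb P\big(c(\bar x,\xi)>\bar v\big)\le\frac{2(d_x+1)}{N-d_z}.$$

At a query of average leverage, part (i) shows that $N\ge2d_z/\eta$ observations reduce the regret to a fraction $\eta\le1$ of the cost of doubling the errors. Parts (ii) and (iii) apply even when $d_\xi>N$.

*Remark 1.* No method can replace $1+4h$ in the cost bound by a number below $1+h$. To see this, take $c=\|x-\xi\|^2$ and let $\Theta z$ range over a large ball $\mathcal X$. Then $V(t)=t^2\operatorname{tr}\Sigma$, while the minimax risk of estimating $\Theta z$ tends to $h\operatorname{tr}\Sigma$ as the ball grows (Lehmann and Casella, 1998, Chapter 5).

*Remark 2.* Joint convexity cannot be weakened to convexity in each argument. For $c=x\xi$ on $\mathcal X=[-1,1]$, the function $V$ is constant, so (9) would require identifying the sign of $\Theta z$ without error. In particular, our results do not cover the portfolio example of Tsang et al. (2026).

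### 4.2. General Errors

Call the design *symmetric* if the covariates are i.i.d. copies of $Oz$, where $O$ is Haar distributed on a compact group of invertible matrices. Examples are covariates uniform on a sphere, uniform on $\{\pm1\}^{d_z}$, or indicating equally likely categories. Under such a design, observed residuals can replace simulation.

Fit $\widehat f_1,\widehat f_2$ by least squares on two folds of equal size, conditioning on both having full column rank. From a third fold of size $S$, form $R_k^j=\xi^j-\widehat f_k(z^j)$. The scenarios for $x_k$ are then
$$\widehat f_k(z)+\xi^j-\widehat f_{k'}(z^j),\qquad j\in[S].$$
Each pairs the prediction of one fit with a residual of the other.

**Theorem 4.** *Suppose that Assumption 1 holds and the design is symmetric. Let the errors be independent of the covariates, with an arbitrary unknown distribution.*

*(i) Version (6) satisfies $\mathbb P\big(c(\bar x,\xi)>\bar v\big)\le2(d_x+1)/(S+1)$.*

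*(ii) If each $x_k$ is obtained by a subgradient pass, then*
$$\mathbb Ec(\bar x,\xi)\le\min_{x\in\mathcal X}\mathbb Ec\big(x,\xi+\widehat f_1(z)-\widehat f_2(z)\big)+\frac{L_xD}{\sqrt S}.$$

For arbitrary designs, a sub-Gaussian bound on the errors suffices.

**Corollary 2.** *Suppose that Assumption 1 and (8) hold. Use version (5) in Example 2.2 with $M=1$, $g=0$, least squares on full-rank designs $\mathbf Z_1,\mathbf Z_2$, and $R_k$ from Proposition 1. Put*
$$\bar h=\max_{k\in[2],\,i\in[n]}(z-z^i)^\top(\mathbf Z_k^\top\mathbf Z_k)^{-1}(z-z^i),\qquad U(t)=\min_{x\in\mathcal X}\mathbb Ec(x,\xi+t\Sigma^{1/2}G).$$
*If $2\kappa^2\bar h\le1$, then $\mathbb EF(\bar x)\le v^\star(z)+\kappa\sqrt{2\bar h}\,[U(1)-U(0)]+\delta_n$.*

## 5. Lower Bounds

We now ask whether the averaging step can be avoided or reduced. Throughout this section, we use the model of Section 4.1 with $\Sigma=I$ and write $d=d_\xi$.

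### 5.1. Limits of Ambiguity Sets

For a set $\mathcal B$ of distributions on $\mathbb R^d$, let $\widehat x$ solve

$$\widehat v=\min_{x\in\mathcal X}\sup_{\nu\in\mathcal B}\mathbb E_{e\sim\nu}\,c(x,\widehat u+e).\tag{10}$$

**Definition 5.1.** Let $s\ge1$ and $r\ge0$. A possibly data-dependent set $\mathcal B$ has *size* $(s,r)$ if it contains a nonempty set $\mathcal B_0$ such that:

(a) $\mathcal B_0$ is independent of $\widehat u$, and its members have mean zero;

(b) $\mathbb E\sup_{\nu\in\mathcal B_0}\mathbb E_\nu\varphi\le\mathbb E\varphi(sG)$ for every convex $\varphi$;

(c) every member of $\mathcal B$ is within 1-Wasserstein distance $r$ of $\mathcal B_0$.

With an intercept, the least-squares residuals sum to zero and are independent of $\widehat u$. Each is Gaussian with covariance at most $I$. Hence ER-SAA has size $(1,0)$, as does its version that knows the error distribution. Wasserstein and sample robust ER-DRO with radius $r$ have size $(1,r)$. So do both MUR-SAA models centered at the least-squares fit with supremum-norm radius $r/2$.

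**Theorem 5.** *Let $0<h\le1$ and $K,s\ge1$. Suppose that*

$$r+s\,e^{-hd/(32s^2)}\le\frac{h^{5/2}\sqrt d}{2^{17}Ks^4}.\tag{11}$$

*There is a nonnegative Lipschitz cost satisfying Assumption 1, depending only on $(d,h,s,K)$, with the following property. When $\Theta z=0$, every method (10) of size $(s,r)$ has*
$$\mathbb Ec(\widehat x,\xi)\ge4Ks^2d\qquad\text{and}\qquad\mathbb E\widehat v\le3s^2d,$$
*whereas $V(\sqrt{1+4h})\le6d$.*

By (9), CF-SAA has expected cost at most $6d$ on this instance. For ER-SAA, condition (11) holds whenever $hd\ge32\log(2^{17}Kd^2)$. At average leverage, ER-SAA therefore needs order $d_zd/\log d$ observations to guarantee any fixed multiple of the bound (9).

At fixed $h$, the robust variants can be valid for all costs only with a radius of order at least $\sqrt d$. Such a radius is expensive on other problems. If $\mathcal B$ contains all shifts of a distribution by length $r$, then it reports at least $r$ for the cost $|\xi_1|$, whose true expectation at $\Theta z=0$ is below one. The next result shows that changing the shape of the set does not help.

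**Corollary 3.** *There is an absolute constant $C$ with the following property. If $d\ge2$ and $C(\log d)/d\le h\le1$, then no deterministic set $\mathcal B$ gives*
$$\mathbb Ec(\widehat x,\xi)\le\mathbb E\widehat v\le V\big(\sqrt{1+4h}\big)$$
*for all problems satisfying Assumption 1.*

### 5.2. The Exact Threshold for Averaging and Hedging

Fix $\beta,\gamma\ge0$. Let $X(y)$ and $v(y)$ be a solution and the value of
$$\min_{x\in\mathcal X}\mathbb Ec\big(x,y+\sqrt{1+\gamma h}\,G\big).$$
Average over perturbed predictions $Y=\widehat u+\sqrt{\beta h}\,G$ by setting
$$\bar x=\mathbb E[X(Y)\mid\widehat u],\qquad\bar v=\mathbb E[v(Y)\mid\widehat u].$$
Thus $\beta$ measures averaging and $\gamma$ measures hedging. The plug-in decision has $(\beta,\gamma)=(0,0)$, and the flat-prior Bayesian decision has $(0,1)$. Parametric bagging has $(1,0)$.

**Theorem 6.** *Fix $h>0$. The inequality $\mathbb Ec(\bar x,\xi)\le\mathbb E\bar v$ holds in all dimensions, for all $\Theta$ and all problems satisfying Assumption 1, if and only if*
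$$\beta(\gamma-1)\ge1.$$

None of the three familiar methods is valid, and neither ingredient suffices alone. Comparison with a fixed decision gives $\mathbb E\bar v\le V\big(\sqrt{1+(1+\beta+\gamma)h}\big)$. On the valid region, $1+\beta+\gamma$ has minimum $4$, attained only at $(1,2)$. These are the variances used in Theorem 3(i).

## 6. Computational Tractability

Suppose that $\theta$ is deterministic and an estimate $y$ satisfies $\|y-\theta\|\le r$ in some norm. The solution $\widehat x$ and value $\widehat v$ of the robust problem $\min_x\max_{\|\theta'-y\|\le r}H(x,\theta')$ then satisfy

$$H(\widehat x,\theta)\le\widehat v\le\min_{x\in\mathcal X}\max_{\|\delta\|\le2r}H(x,\theta+\delta).\tag{12}$$

Solving this problem is hard even for the simplest cost, because it contains norm maximization (cf. Bodlaender et al., 1990).

**Proposition 2.** *Computing the value of sample robust MUR-SAA over a Euclidean ball of linear regression coefficients is NP-hard, even for $M=d_x=d_\xi=1$ and $c(x,\xi)=|x-\xi|$.*

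Version (6) provides the guarantee (12) without solving the robust problem. The first inequality holds with the probability stated in Theorem 2. The second holds for every norm and every $r$ that bounds all the $\|y_k-\theta\|$ and $\|R_k^j\|$, so no norm has to be chosen. Covering the draws costs little: for centered Gaussian draws, Gaussian concentration gives
$$\mathbb E\max_j\|R_k^j\|\le\big(1+\sqrt{\pi\log S}\big)\mathbb E\|R_k\|.$$

Suppose that $c$ is a two-stage linear cost, $\mathcal X$ is a polytope, and (4) is the model-averaging or worst-candidate objective. Then (6) is a linear program with $SMn$ copies of the second stage, followed by a convex quadratic tie-break. Given the scenarios, confidence $1-\alpha$ is obtained in time polynomial in the input size and $1/\alpha$. If a ball is kept in $\mathcal A$ to cover bias, the cost of optimizing over that ball remains.

## 7. Conclusion

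For jointly convex costs, random regression error can be handled by exchanging errors between two independent fits and averaging the resulting decisions. This gives finite-sample certificates with no dimension-dependent radius. In the high-dimensional Gaussian linear model, it achieves a guarantee that no fixed ambiguity set around the least-squares prediction can match. Ambiguity sets keep their role for bias, which cross-fitting does not remove.

Two questions remain open. One is how to generate valid error scenarios for nonlinear estimators such as the LASSO. The other is the best coefficient of $h$ in (9) over all methods, which lies between 1 and 4.

## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Theorem 1

*Proof.* The point $(\bar x,\theta)$ is the midpoint of $(x_1,y_1+e_2)$ and $(x_2,y_2+e_1)$. By joint convexity,

$$H(\bar x,\theta)\le\tfrac12H(x_1,y_1+e_2)+\tfrac12H(x_2,y_2+e_1).\tag{A.1}$$

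The pair $(x_k,y_k)$ is independent of $e_{k'}$, and $e\mapsto H(x_k,y_k+e)$ is convex. Conditioning on this pair and using the convex order gives
$$\mathbb EH(x_k,y_k+e_{k'})\le\mathbb EH(x_k,y_k+R_{k'}),$$
where $R_{k'}$ is a fresh draw. The right side equals $\mathbb Ev_k$ for an exact solution, and is at most $\mathbb Ev_k+\eta$ for an approximate one. With (A.1), this proves both bounds on $\mathbb EH(\bar x,\theta)$.

Finally, $v_k\le\mathbb E[H(x,y_k+R_{k'})\mid y_k]$ for every fixed $x$. Take expectations, average over $k$, and minimize over $x$. □

### Appendix A.2. Proof of Theorem 2

*Proof.* We begin with the counting argument behind the bound of Calafiore and Campi (2005). Fix $y$ and points $r^0,\dots,r^S$. Define the convex sets
$$C_j=\{(x,t)\in\mathcal X\times\mathbb R:H(x,y+r^j)\le t\}.$$
Over the intersection of any nonempty subfamily, $(t,\|x\|)$ has a unique lexicographic minimizer. Let $(x^+,t^+)$ be the minimizer for the full family, and let $C_-$ be the set of points in $\mathcal X\times\mathbb R$ that are lexicographically strictly better.

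The set $C_-$ is convex and misses $\bigcap_jC_j$, which is nonempty. Helly's theorem in $\mathbb R^{d_x+1}$ gives an index set $B$ with $|B|\le d_x+1$ and $C_-\cap\bigcap_{j\in B}C_j=\emptyset$. Deleting an index outside $B$ leaves the minimizer unchanged. Hence there are at most $d_x+1$ indices $j$ for which the solution computed without $r^j$ lies outside $C_j$.

For part (i), condition on $y_k$ and take $r^0=e_{k'}$ and $r^j=R_{k'}^j$. Exchangeability gives

$$\mathbb P\big(H(x_k,y_k+e_{k'})>v_k\big)\le\frac{d_x+1}{S+1}=\frac\alpha2.\tag{A.2}$$

A union bound and (A.1) prove part (i).

For part (ii), we claim that if $R$ is centered Gaussian and $2e\le_{\rm cx}R$, then every closed convex set $A$ satisfies

$$\mathbb P(e\notin A)\le7\,\mathbb P(R\notin A).\tag{A.3}$$

Applying the convex order to the distance from the support of $R$ shows that $e$ lies in that subspace. After a linear change of variables, we may therefore assume that $R=G$. Put $\pi_0=\mathbb P(G\notin A)$. The claim is immediate if $\pi_0\ge1/7$. It is also immediate if $\pi_0=0$, since $A$ is then the whole space.

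Otherwise, $q=\Phi^{-1}(1-\pi_0)>1$. The set $A$ contains the centered ball of radius $q$, since a separating hyperplane would otherwise give $\mathbb P(G\in A)<\Phi(q)$. For $t\ge1$, the set $tA=A+(t-1)A$ thus contains the $(t-1)q$-neighborhood of $A$. By Gaussian isoperimetry (Borell, 1975), the $s$-neighborhood of a set of measure $\Phi(q)$ has measure at least $\Phi(q+s)$. Consequently,
$$\mathbb P(G\notin tA)\le1-\Phi(tq)\le\pi_0e^{-q^2(t-1)}.$$
Let $p$ be the gauge of $A$. If $e\notin A$, then $p(2e)-1\ge1$. Therefore
$$\mathbb P(e\notin A)\le\mathbb E(p(2e)-1)_+\le\mathbb E(p(G)-1)_+=\int_1^\infty\mathbb P(G\notin tA)\,dt\le\frac{\pi_0}{q^2}.$$
This proves (A.3).

Now condition on $y_k$ and the draws, and apply (A.3) to $A=\{e:H(x_k,y_k+e)\le v_k\}$. By the argument for (A.2), a fresh copy of $R_{k'}$ misses $A$ with unconditional probability at most $\alpha/2$. Hence $e_{k'}$ misses it with probability at most $7\alpha/2$. A union bound and (A.1) prove part (ii).

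For part (iii), every fixed $x$ satisfies $v_k\le\max_jH(x,y_k+R_{k'}^j)$, which gives the first assertion. An $L$-Lipschitz function $\varphi$ satisfies $\log\mathbb Ee^{t(\varphi(G)-\mathbb E\varphi(G))}\le t^2L^2/2$ (Boucheron et al., 2013, Theorem 5.5). The expected maximum of $S$ variables with the distribution of $\varphi(G)$, dependent or not, is therefore at most $\mathbb E\varphi(G)+L\sqrt{2\log S}$. □

### Appendix A.3. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For every $x$, Jensen's inequality gives
$$\widehat F(f^\star;x)\le\mathbb E_\nu\widehat F(\bar f_m+g;x)\le H(x,\theta).$$
Apply Theorems 1 and 2 conditionally on the residual sample. The last assertion follows from the definition of $\delta_n$. □

*Proof of Proposition 1.* Theorem 1.1 of van Handel (2025) provides a universal $\kappa$ with the following property. If $\zeta$ is centered and $\mathbb P(|\langle a,\zeta\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $a$ and all $t\ge0$, then $\zeta\le_{\rm cx}\kappa G$.

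By (8), independence and the Chernoff bound, this applies to the vector obtained by stacking the $-\Sigma^{-1/2}\varepsilon^i$ of fold $k$. The error $e_k$ is a linear image of that vector, and $R_k$ is the same image of $\kappa G$. □

### Appendix A.4. Proof of Theorem 3

*Proof.* The weights defining $\widehat u$ lie in the column space of $\mathbf Z$, and the $q_j$ are orthogonal to that space. Hence $g_0,\dots,g_S$ are i.i.d. $N(0,\Sigma)$ and independent of $\widehat u$.

The jointly Gaussian vectors $y_1,y_2$ have cross-covariance $h\Sigma-h\Sigma=0$. They are therefore independent, each with distribution $N(\Theta z,2h\Sigma)$. Thus Assumption 2 holds, $e_k\sim N(0,(1+2h)\Sigma)$, and
$$y_k+R_{k'}\sim N\big(\Theta z,(1+4h)\Sigma\big).$$
Theorem 1 gives (9).

The function $V$ is convex, being a partial minimum of a jointly convex function. It is nondecreasing on $[0,\infty)$ by the convex order. For $t=\sqrt{1+4h}\le2$, we obtain $V(t)\le V(1)+(t-1)[V(2)-V(1)]$, and $t-1\le2h$. This proves part (i).

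The vectors $\sqrt{1+2h}\,g_j$, $j\in[S]$, are i.i.d. with the distribution of $e_k$ and are independent of $(y_1,y_2,\xi)$. Part (ii) follows from Theorem 1 with $\eta=L_xD/\sqrt S$. Part (iii) follows from Theorem 2(i). □

### Appendix A.5. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* The estimation error of fold $k$ is the function
$$w_k(\zeta)=\widehat f_k(\zeta)-\Theta\zeta=\sum_{i\in\text{fold }k}\varepsilon^i\,(z^i)^\top(\mathbf Z_k^\top\mathbf Z_k)^{-1}\zeta.$$
For a fixed group element $O$, replace each training covariate by $O^{-1}z^i$. This preserves the distribution of the design and the rank condition, and it changes $w_k(\cdot)$ into $w_k(O\,\cdot)$. These two random functions therefore have the same distribution.

Put $(z^0,\varepsilon^0)=(z,\varepsilon)$, and let $j\ge1$ index the third fold. Take $O$ Haar distributed and independent of everything else. Then
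$$(e_k,R_k^1,\dots,R_k^S)=\big(\varepsilon^j-w_k(z^j)\big)_{j=0}^S\ \overset{d}{=}\ \big(\varepsilon^j-w_k(Oz^j)\big)_{j=0}^S.$$
The points $Oz^0,\dots,Oz^S$ are i.i.d., so the last sequence is i.i.d. given $w_k$. The first sequence is thus a mixture of i.i.d. sequences. It does not involve fold $k'$, so it is independent of $y_{k'}$. Theorem 2(i) proves part (i).

For part (ii), apply the subgradient bound conditionally on $y_k$ and the mixing variable. For every fixed $x$, this gives
$$\mathbb Ec(x_k,y_k+e_{k'})\le\mathbb Ec(x,y_k+e_{k'})+L_xD/\sqrt S.$$
The vector $y_k+e_{k'}=\xi+y_k-y_{k'}$ has the same distribution for both values of $k$. Now use (A.1). □

*Proof of Corollary 2.* The $i$th scenario of $\widehat F(y_k+R_{k'};x)$ is $\Theta z+\varepsilon^i+\Delta_{k,i}$, where
$$\Delta_{k,i}=(\widehat\Theta_k-\Theta)(z-z^i)+\big[R_{k'}(z)-R_{k'}(z^i)\big].$$
The two terms are independent of each other and of $\varepsilon^i$. As in Proposition 1, each is dominated in convex order by $N(0,\kappa^2\bar h\Sigma)$. Theorem 1, averaged over the residual sample, gives $\mathbb E\bar v\le U(\kappa\sqrt{2\bar h})$. Since $U$ is convex and $U(0)=v^\star(z)$, Corollary 1 completes the proof. □

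### Appendix A.6. Proofs of Theorem 5 and Corollary 3

*Proof of Theorem 5.* We construct a cost with two terms. The first draws the decision to the unit sphere. The second is a penalty there that is almost absent from the scenarios but is incurred under the true mean.

Put $T=\sqrt{hd}$ and $a=32s^2d/T$, so that $T\le\sqrt d$ and $a\ge32s\sqrt d$. Let $\chi(t)=t^2-(t-5s\sqrt d)_+^2$, which is convex, nondecreasing and Lipschitz on $[0,\infty)$. Take $\mathcal X$ to be the unit ball of $\mathbb R^d$, and set
$$c(x,\xi)=\chi\big(\|Tx/4-\xi\|\big)+Ka\big(\|ax-\xi\|-a+T/4\big)_+.$$
This cost is nonnegative and jointly convex. Its Lipschitz constant in $\xi$ is at most $10s\sqrt d+Ka\le2Ka$.

Let $\omega$ denote the left side of (11). That condition is equivalent to

$$2Ka\omega\le\frac{T^3}{64a}.\tag{A.4}$$

It also implies $e^{-d/32}\le2^{-17}\sqrt d$, and hence $d\ge42$. By Chebyshev's inequality, the event $E=\{3T/4\le\|\widehat u\|\le2T\}$ has probability at least $1-512/(49d)\ge3/4$. We will also use

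$$\mathbb E(\|G\|^2-4d)_+\le4\,\mathbb Ee^{(\|G\|^2-4d)/4}=4\cdot2^{d/2}e^{-d}\le4e^{-d/2}.\tag{A.5}$$

Write $\rho(\varphi)=\sup_{\nu\in\mathcal B_0}\mathbb E_\nu\varphi$ and $J_0(x)=\rho(c(x,\widehat u+\cdot))$. By Definition 5.1(c), the objective of (10) lies between $J_0$ and $J_0+2Kar$.

*Step 1: The decision is close to the sphere.* Work on $E$, and define
$$x_0=\widehat u/\|\widehat u\|,\qquad\varphi_1(e)=(-\langle x_0,e\rangle-T/4)_+,\qquad\varphi_2(e)=(\|e\|^2-4s^2d)_+.$$
For $\xi=\widehat u+e$, we have $\|\xi\|^2/2\le8s^2d+\varphi_2(e)$. The inequality $t\le(t^2+a^2)/(2a)$ then gives
$$\|ax_0-\xi\|-a\le-\langle x_0,\xi\rangle+\frac{\|\xi\|^2}{2a}\le-\frac T2-\langle x_0,e\rangle+\frac{\varphi_2(e)}a.$$
Therefore
$$c(x_0,\widehat u+e)\le\|Tx_0/4-\widehat u-e\|^2+Ka\varphi_1(e)+K\varphi_2(e).$$
For any $x\in\mathcal X$, we have $\|Tx/4-\xi\|\le3s\sqrt d+\|e\|$. Since $(\|e\|-2s\sqrt d)_+^2\le\varphi_2(e)$, it follows that
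$$c(x,\widehat u+e)\ge\|Tx/4-\widehat u-e\|^2-\varphi_2(e).$$

Insert these two bounds into $J_0(\widehat x)\le J_0(x_0)+2Kar$. Members of $\mathcal B_0$ have mean zero, so the cross terms vanish, and the almost surely finite term $\rho(\|\cdot\|^2)$ cancels. We obtain
$$\|T\widehat x/4-\widehat u\|^2-\|Tx_0/4-\widehat u\|^2\le\eta:=Ka\rho(\varphi_1)+2K\rho(\varphi_2)+2Kar.$$
The left side is at least
$$\big(\|\widehat u\|-T\|\widehat x\|/4\big)^2-\big(\|\widehat u\|-T/4\big)^2\ge\frac{T^2}4\big(1-\|\widehat x\|\big).$$
Definition 5.1(a)–(b), the Gaussian tail bound, (A.5) and (A.4) give
$$\mathbb E[\eta\mid\widehat u]\le Kas\,e^{-T^2/(32s^2)}+8Ks^2e^{-d/2}+2Kar\le2Ka\omega\le\frac{T^3}{64a}.$$
Hence $\mathbb E[a(1-\|\widehat x\|)\mid\widehat u]\le T/16$ on $E$.

*Step 2: The true cost is large.* Since $\Theta z=0$, Jensen's inequality gives
$$F(\widehat x)\ge c(\widehat x,0)\ge Ka\big[T/4-a(1-\|\widehat x\|)\big].$$
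On $E$, its conditional expectation is at least $3KaT/16=6Ks^2d$. As $c\ge0$ and $\mathbb P(E)\ge3/4$, we conclude that $\mathbb Ec(\widehat x,\xi)\ge4Ks^2d$.

*Step 3: The reported value and the benchmark are small.* Let $0\le t\le3s$. Since $a-T/4\ge31s\sqrt d$, the penalty in $c(0,tG)$ is at most
$$3Kas\big(\|G\|-2\sqrt d\big)_+\le\frac{3Kas}{4\sqrt d}\big(\|G\|^2-4d\big)_+.$$
By (A.5) and $d\ge42$, its expectation is at most $Kas\,e^{-d/2}$. Using (A.4) again,
$$\mathbb Ec(0,tG)+2Kar\le t^2d+2Ka\omega\le(t^2+1)d.$$
Taking $t^2=h+s^2$ gives $\mathbb E\widehat v\le\mathbb EJ_0(0)+2Kar\le3s^2d$. Taking $t^2=1+4h$ gives $V(\sqrt{1+4h})\le6d$. □

*Proof of Corollary 3.* Put $s=\sqrt{1+4h}\le\sqrt5$ and $\Theta z=0$. Suppose that the upper inequality holds for all costs, and apply it to $c(x,\xi)=\varphi(\xi)$ with $\varphi$ convex. By Jensen's inequality, each $\nu\in\mathcal B$ satisfies
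$$\mathbb E_\nu\varphi(e)\le\mathbb E\,\mathbb E_\nu\varphi(\widehat u+e)\le\mathbb E\widehat v\le\mathbb E\varphi(sG).$$
Linear choices of $\varphi$ show that $\nu$ has mean zero. Thus $\mathcal B$ has size $(s,0)$. For a large enough $C$, we have $h^{5/2}\sqrt d\ge d^{-2}$, and (11) holds with $K=1$ and $r=0$. Theorem 5 then contradicts the lower inequality. □

### Appendix A.7. Proof of Theorem 6

*Proof.* Suppose first that $\beta(\gamma-1)\ge1$. With the same $G$ that defines $Y$, put
$$e=\xi-\widehat u+\sqrt{h/\beta}\,G.$$
The cross-covariance of $Y$ and $e$ is $(-h+h)I=0$, so they are independent. Moreover, $e$ is centered Gaussian with covariance $(1+h+h/\beta)I\preceq(1+\gamma h)I$. Since $\mathbb E[(X(Y),Y+e)\mid\widehat u,\xi]=(\bar x,\xi)$, Jensen's inequality and the convex order give
$$\mathbb Ec(\bar x,\xi)\le\mathbb Ec(X(Y),Y+e)\le\mathbb Ev(Y)=\mathbb E\bar v.$$

Now suppose that $\beta(\gamma-1)<1$. Then $1+2t-\beta t^2-\gamma>0$ for some $t$. With $\lambda=1+t$, this says that
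$$A:=1+h\big[(\lambda-1)^2(1+\beta)+\gamma\big]\ <\ B:=1+h\lambda^2.$$
Fix $m\in(A,B)$ and put $\Lambda=(2+\gamma h)/(B-m)$. Take $\Theta z=0$ and
$$c(x,\xi)=\|x-\xi\|^2+\Lambda\big(\|\lambda x-\xi\|^2-md\big)_+.$$

Let $R\sim N(0,(1+\gamma h)I)$ be independent of $Y$. Then $(\lambda-1)Y-R\sim N(0,AI)$. Since $m>A$, the chi-squared tail bound gives
$$\mathbb Ec(Y,Y+R)=(1+\gamma h)d+o(1)\qquad(d\to\infty).$$
Choose $\mathcal X$ to be a centered ball so large that projecting the decision $Y$ onto it raises this expectation by at most one. This is possible by dominated convergence. For large $d$, it follows that $\mathbb E\bar v\le(1+\gamma h)d+2$.

On the other hand, $v(Y)\ge\|X(Y)-Y\|^2+(1+\gamma h)d$. Hence
$$\mathbb E\|\bar x-\widehat u\|^2\le\mathbb E\|X(Y)-Y\|^2\le2,$$
and so $\mathbb E\|\bar x\|^2=hd+O(\sqrt d)$. As $\xi$ is independent of $\bar x$,
$$\mathbb Ec(\bar x,\xi)\ge\Lambda\big(\lambda^2\mathbb E\|\bar x\|^2+d-md\big)=(2+\gamma h)d+O(\sqrt d).$$
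This exceeds $\mathbb E\bar v$ for large $d$. □

### Appendix A.8. Proof of Proposition 2

*Proof.* Given a graph with $n$ vertices, let $a_v$ be the row of its signed vertex–edge incidence matrix belonging to vertex $v$. Take the $2n$ covariates $\pm a_v$, zero responses, the query $z=0$, and $\mathcal X=[-1,1]$. Let the coefficient vector $\vartheta$ range over the unit ball around the zero fit. For each $\vartheta$, the objective is
$$\frac1{2n}\sum_v\big(|x-\vartheta^\top a_v|+|x+\vartheta^\top a_v|\big),$$
which is minimized at $x=0$. The optimal value is therefore
$$\frac1n\max_{\|\vartheta\|\le1}\sum_v|\vartheta^\top a_v|=\frac1n\max_{\sigma\in\{\pm1\}^n}\Big\|\sum_v\sigma_va_v\Big\|=\frac2n\sqrt{\operatorname{maxcut}}.$$
Computing the size of a maximum cut is NP-hard. □
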